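# A correlation threshold in the estimation of the volatility copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best polynomial rate at which the empirical copula of two latent volatility processes can be recovered, in the uniform norm, from prices sampled at interval $\Delta$. Each log-variance is continuous, with a nondegenerate diffusion coefficient that depends smoothly on its own level. Leverage is constant, price jumps have finite activity, and moment bounds are imposed. The correlation between the volatility shocks is any adapted process with values in $[-\bar\rho,\bar\rho]$, where $0<\bar\rho<1$. Let $\kappa=\pi/\arccos(-\bar\rho)$. On a fixed time span, the minimax risk is $\Delta^{\min\{3/8,\kappa/4\}+o(1)}$ for the copula and $\Delta^{3/8+o(1)}$ for each margin. The copula therefore has a worse exponent than its margins exactly when $\bar\rho>1/2$. The realized copula of volatility attains the optimal exponent without knowledge of $\bar\rho$. On polynomially growing spans, its measurement error is negligible at the $\sqrt T$ scale below $T=\Delta^{-\kappa/2+o(1)}$. Above that order, no estimator of the stationary copula is uniformly $\sqrt T$-consistent. The lower bounds hold even if both log-variances are known stationary Ornstein–Uhlenbeck processes.

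**JEL Classification**: C14; C32; C58.

**Keywords**: Copula; high-frequency data; minimax lower bound; occupation time; stochastic correlation; stochastic volatility.

## 1 Introduction

The tendency of volatilities to move together matters for any portfolio that is exposed to several of them. A copula describes this tendency separately from the behavior of each asset. The separation is attractive because good models for a single volatility are easier to come by than good models for their interaction. But volatility must be inferred from returns. It is thus natural to ask how much precision is lost by leaving the interaction unspecified.

Smooth integrated functionals of volatility can be estimated with an error of order $\Delta^{1/2}$ (Jacod and Rosenbaum, 2013). Distribution functions involve indicators and fall outside that theory. For a single asset, Li, Todorov, and Tauchen (2013) bound the error of the plug-in estimator by, at best, $\Delta^{1/4-\iota}$ for any $\iota>0$, and they leave optimality open. Later work treats noise and long spans (Christensen, Thyrsgaard, and Veliyev, 2019) and consistency for pure-jump prices (Chen, Li, Xie, and Yan, 2026).

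Christensen, Liu, Liu, and Potiron (2026), henceforth CLLP, introduce the realized copula of volatility. Their error bound also has exponent at most $1/4$, so their central limit theorem requires a span $T$ of smaller order than $\Delta^{-1/2}$.

There is reason to hope for more. The occupation time of a diffusion observed at mesh $h$ can be approximated with error $h^{3/4}$ (Ngo and Ogawa, 2011; see also Altmeyer, 2017). Returns resolve volatility at mesh $h=\Delta^{1/2}$, which points to $\Delta^{3/8}$. Moreover, with directly observed i.i.d. data a copula is estimable at the same rate as its margins. We show that this reasoning is correct only up to a threshold in the range of the correlation between volatility shocks.

We make three contributions, all for volatilities with regular marginal dynamics (Assumption 1) and a shock correlation bounded by $\bar\rho$ in absolute value. They are governed by

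$$\kappa=\frac{\pi}{\arccos(-\bar\rho)}\in(1,2).\tag{1.1}$$

First, we construct two stationary, exponentially mixing couplings of the same Ornstein–Uhlenbeck log-variances. Their copulas differ by order $\Delta^{\kappa/4}/\log^2(1/\Delta)$, yet their sampled prices are asymptotically indistinguishable over any prescribed polynomial span. Second, we bound the error of the realized copula by $\Delta^{-\iota}(\Delta^{3/8}T^{-1/2}+\Delta^{\kappa/4})$, which improves the exponent of CLLP for every $\bar\rho<1$. Third, we show that the resulting fixed-span exponent is optimal. It equals $3/8$ for $\bar\rho\le1/2$ and then falls continuously to $1/4$. We are not aware of an earlier minimax rate in this literature that varies with a correlation bound.

The mechanism is geometric. A joint distribution function measures the time spent in a quadrant, and errors occur within distance $\epsilon=\Delta^{1/4}$ of its boundary. Along the two edges, regular marginal dynamics make the errors cancel to order $\epsilon^{3/2}$. At the corner they need not cancel. Independent volatilities spend an expected fraction of order $\epsilon^2$ of the time there, but an adapted correlation can raise this to $\epsilon^\kappa$.

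Several tools come from elsewhere. The number $\kappa$ is the wedge exponent of Spitzer (1958). Our basic test function is that of Varadhan and Williams (1985), extended by reflection. It is a fundamental solution of the kind studied by Armstrong, Sirakov, and Smart (2011). Hiding an oscillation below the noise level is familiar from deconvolution (Fan, 1991), and lower bounds that condition on latent volatility appear in Hoffmann (2002).

Section 2 describes the model and Section 3 the estimator. Section 4 states the assumptions and results, and Section 5 concludes. Proofs are in the Appendix.

## 2 The setting

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$, the log-prices $Z=X,Y$ and their log-variances $L^Z=\log V^Z$ satisfy

$$dZ_t=b^Z_t\,dt+\sqrt{V^Z_t}\,dW^Z_t+dJ^Z_t,\qquad dL^Z_t=\mu^Z_t\,dt+\beta^Z(L^Z_t)\,dB^Z_t.\tag{2.1}$$

Here $W^Z$ and $B^Z$ are standard $(\mathcal F_t)$-Brownian motions, $b^Z$ and $\mu^Z$ are progressively measurable, and $J^Z$ is adapted and piecewise constant. The drifts may depend on the history of both assets. We write $L=(L^X,L^Y)$ and $B=(B^X,B^Y)$.

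Following CLLP, let

$$H_T(x,y)=\frac1T\int_0^T\mathbf 1\{V^X_t\le x,\ V^Y_t\le y\}\,dt,$$

with margins $F_T$ and $G_T$. The empirical copula of volatility is

$$C_T(u,v)=\frac1T\int_0^T\mathbf 1\{F_T(V^X_t)\le u,\ G_T(V^Y_t)\le v\}\,dt.$$

When $\beta^Z$ is bounded away from zero, the occupation times formula shows that $F_T$ and $G_T$ are continuous. Then $C_T$ is a copula and $H_T=C_T(F_T,G_T)$. If $L$ is stationary, $C$ denotes the copula of $L_0$.

## 3 High-frequency estimation

The data are $(X_{i\Delta},Y_{i\Delta})$ for $0\le i\le T/\Delta$. An estimator is any measurable function of them. Set

$$k=\lceil\Delta^{-1/2}\rceil,\qquad h=k\Delta,\qquad \epsilon=\sqrt h.$$

Write $\Delta_iZ=Z_{i\Delta}-Z_{(i-1)\Delta}$, and fix $\alpha>0$ and $\varpi\in(0,1/2)$. For $t\in[jh,(j+1)h)$, the spot variance is estimated by

$$\widehat V^Z_t=\frac1h\sum_{i=jk+1}^{(j+1)k}(\Delta_iZ)^2\,\mathbf 1\{|\Delta_iZ|\le\alpha\Delta^\varpi\}.$$

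The last $k$ returns are used on a final incomplete block. Substituting $\widehat V$ for $V$ in Section 2 defines $\widehat H$, $\widehat F$, $\widehat G$, and the realized copula $\widehat C$. This is the statistic of CLLP with a particular block length. None of its tuning parameters involves $\bar\rho$.

## 4 Asymptotic theory

The first condition concerns each asset separately. Fix constants $\Gamma_0,\Gamma_1,\dots$

**Assumption 1.** *For $Z=X,Y$:*

*(i) $(W^Z,B^Z)$ is a bivariate $(\mathcal F_t)$-Brownian motion with constant correlation;*

*(ii) $\beta^Z$ is continuously differentiable, $\Gamma_0^{-1}\le\beta^Z\le\Gamma_0$, and $|(\beta^Z)'|\le\Gamma_0$;*

*(iii) the expected number of jumps of $J^Z$ on $[0,t]$ is at most $\Gamma_0t$;*

*(iv) $\sup_t\mathbb E[|b^Z_t|^p+|\mu^Z_t|^p+(V^Z_t)^p+(V^Z_t)^{-p}]\le\Gamma_p$ for all integers $p\ge1$.*

Unlike CLLP, we exclude volatility jumps and infinitely active price jumps, and we restrict the leverage and the volatility of volatility. On the other hand, their pathwise differentiability condition on $H_T$ is not part of our model classes. The second condition is the only restriction on how the assets interact.

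**Assumption 2.** *$d[B^X,B^Y]_t=\rho_t\,dt$ with $|\rho_t|\le\bar\rho$, for a fixed $\bar\rho\in(0,1)$.*

Let $\mathcal P(\bar\rho)$ be the class of models satisfying both assumptions. Our lower bounds use the much smaller subclass $\mathcal P_{\rm OU}(\bar\rho)$, in which

$$dZ_t=e^{L^Z_t/2}\,dW^Z_t,\quad Z_0=0,\qquad dL^Z_t=-L^Z_t\,dt+dB^Z_t.\tag{4.1}$$

In this subclass $W^X$, $W^Y$, and $L$ are independent, and $L$ is stationary with strong mixing coefficients at most $\Gamma_*e^{-t/\Gamma_*}$. We take the $\Gamma_p$ large enough to accommodate (4.1), and $\Gamma_*$ sufficiently large depending only on $\bar\rho$. In $\mathcal P_{\rm OU}(\bar\rho)$, the law of each pair $(Z,V^Z)$ is completely known.

Throughout, $c$ and $K$ are positive constants that do not depend on $\Delta$ or on the model within its class, and

$$a_\Delta=\Delta^{\kappa/4}/\log^2(1/\Delta).$$

**Theorem 1.** *Fix $A>0$. For all sufficiently small $\Delta$, there are $\mathbb P_0,\mathbb P_1\in\mathcal P_{\rm OU}(\bar\rho)$ whose stationary copulas satisfy*

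$$C^{(1)}(\tfrac12,\tfrac12)-C^{(0)}(\tfrac12,\tfrac12)\ge c\,a_\Delta,$$

*while for every $T\le\Delta^{-A}$ the laws of the data are within total variation distance $\Delta$.*

The obstruction thus already affects Blomqvist's coefficient $4C(\frac12,\frac12)-1$.

In both models, the correlation is essentially $\bar\rho$ when the volatilities are on the same side of their medians and $-\bar\rho$ otherwise. This concentrates the pair near the medians without altering either margin. The models differ only during short episodes that start there. The difficulty comes from the freedom of the correlation to switch, rather than from a high constant level.

**Theorem 2.** *Fix $A,\iota>0$. For all sufficiently small $\Delta$, all $1\le T\le\Delta^{-A}$, and all $\mathbb P\in\mathcal P(\bar\rho)$,*

$$\mathbb E\|\widehat C-C_T\|_\infty\le K\Delta^{-\iota}\big(\Delta^{3/8}T^{-1/2}+\Delta^{\kappa/4}\big),\tag{4.2}$$

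$$\mathbb E\|\widehat F-F_T\|_\infty+\mathbb E\|\widehat G-G_T\|_\infty\le K\Delta^{-\iota}\big(\Delta^{3/8}T^{-1/2}+\Delta^{1/2}\big),\tag{4.3}$$

*where $K$ does not depend on $T$.*

Theorem 2 needs neither stationarity nor mixing. The next result shows that its exponents are optimal on a fixed span.

**Theorem 3.** *Fix $T\ge1$ and $\iota>0$, and let $\mathcal Q$ be either $\mathcal P(\bar\rho)$ or $\mathcal P_{\rm OU}(\bar\rho)$. For all sufficiently small $\Delta$,*

$$c\max\{\Delta^{3/8},a_\Delta\}\ \le\ \inf_{\widetilde C}\sup_{\mathbb P\in\mathcal Q}\mathbb E\|\widetilde C-C_T\|_\infty\ \le\ K\Delta^{\min\{3/8,\,\kappa/4\}-\iota},$$

*where the infimum is over all estimators. The corresponding risks for $F_T$ and $G_T$ lie between $c\Delta^{3/8}$ and $K\Delta^{3/8-\iota}$.*

Since $\arccos(-1/2)=2\pi/3$, the regimes meet at $\bar\rho=1/2$. On a long span, the correlation bound matters throughout its range.

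**Corollary 1.** *Let $\Delta\to0$ and $T\to\infty$.*

*(a) If $T\le\Delta^{-\kappa/2+\iota}$ for some $\iota>0$, then $\sqrt T\,\mathbb E\|\widehat C-C_T\|_\infty\to0$ uniformly over $\mathcal P(\bar\rho)$. For a stationary model in this class, any weak limit of $\sqrt T(C_T-C)$ in the uniform topology is therefore also the limit of $\sqrt T(\widehat C-C)$.*

*(b) If $T\le\Delta^{-A}$ for some $A$ and $\sqrt T a_\Delta\to\infty$, then for every sequence of estimators and every $R>0$,*

$$\liminf\ \sup_{\mathbb P\in\mathcal P_{\rm OU}(\bar\rho)}\mathbb P\Big(\sqrt T\,\big|\widetilde C(\tfrac12,\tfrac12)-C(\tfrac12,\tfrac12)\big|>R\Big)\ge\tfrac12.$$

**Table 1: Optimal exponents.**

| $\bar\rho$ | $\downarrow0$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $\uparrow1$ |
|---|---|---|---|---|---|
| Risk for a margin, fixed $T$ | 3/8 | 3/8 | 3/8 | 3/8 | 3/8 |
| Risk for the copula, fixed $T$ | 3/8 | 3/8 | 1/3 | 3/10 | 1/4 |
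| Critical time span | 1 | 3/4 | 2/3 | 3/5 | 1/2 |

*Note.* The first two rows are powers of $\Delta$. The last is a power of $1/\Delta$.

The final column reproduces the best exponents for the copula in CLLP. Without a bound on the correlation, no estimator improves them uniformly, even under (4.1). The models of Theorem 1 depend on $\Delta$, so this does not rule out faster convergence in a particular fixed model.

### 4.1 Confidence bands and goodness-of-fit testing

The same pair of models limits any inference that is valid uniformly over the class.

**Corollary 2.** *In the setting of Theorem 1, let $T\le\Delta^{-A}$ and $s\in(0,1/2)$. A band that covers $C$ with probability at least $1-s$ throughout $\mathcal P_{\rm OU}(\bar\rho)$ has width at least $ca_\Delta$ at $(\frac12,\frac12)$ with $\mathbb P_0$-probability at least $1-2s-\Delta$. A test of $C=C^{(0)}$ with level $s$ on this class has power at most $s+\Delta$ against $\mathbb P_1$.*

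In the regime of Corollary 1(b), bands whose width is uniformly of order $T^{-1/2}$ therefore cannot have uniform coverage.

## 5 Conclusion

Under Assumptions 1 and 2, the realized copula of volatility has the optimal rate exponent in the uniform norm. The exponent is determined by how much time an adapted correlation can make two volatilities spend near one point. Once the correlation can exceed $1/2$ in both directions, the copula is polynomially harder to recover on a fixed span than its margins, even if the marginal dynamics are known. Our bounds leave a factor $\Delta^{o(1)}$ undetermined. They also do not settle the rate in integrated norms, because the separation in Theorem 1 is proved at a single point.

## A Appendix

We take $\Delta$ sufficiently small throughout. Inequalities between vectors are coordinatewise, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm. Constants may depend on $p$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Put

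$$\mathcal L_\rho=\tfrac12(\partial_{xx}+\partial_{yy})+\rho\,\partial_{xy},\qquad\langle z\rangle=(1+|z|^2)^{1/2}.$$

We often use $\langle z+z'\rangle^{\pm1}\le2\langle z\rangle^{\pm1}\langle z'\rangle$. One family of test functions drives both the lower and the upper bound.

**Lemma 1.** *There are a disc $D$ and functions $f_r\in C^2(\mathbb R^2)$, $r>0$, such that for $z=(x,y)$ and with constants depending only on $\bar\rho$:*

*(a) $|f_r(z)-f_r(z')|\le K|z-z'|^{2-\kappa}$, $\ |\nabla f_r(z)|\le K(|z|\vee r)^{1-\kappa}$, and $|\nabla^2f_r|\le Kr^{-\kappa}$;*

*(b) $\mathcal L_\rho f_r\ge cr^{-\kappa}\mathbf 1_{rD}$ whenever $|\rho|\le\bar\rho$;*

*(c) $\mathcal L_\rho f_r(z)=0$ if $|z|\ge r$ and $\rho=\bar\rho\,\mathrm{sgn}(xy)$;*

*(d) $z\cdot\nabla f_r(z)\ge c|z|^{2-\kappa}\mathbf 1\{|z|\ge r\}$.*

*Proof of Lemma 1.* Let $\vartheta=\arccos(-\bar\rho)=\pi/\kappa$. For $x,y\ge0$, put

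$$\zeta=xe^{i\vartheta/2}+ye^{-i\vartheta/2},\qquad w(x,y)=\operatorname{Re}\zeta^{2-\kappa}.$$

We have $|\arg\zeta|\le\vartheta/2$ and $(2-\kappa)\vartheta/2=\vartheta-\pi/2<\pi/2$, so $w>0$ away from the origin. Since $\cos\vartheta+\bar\rho=0$, we have $\mathcal L_{\bar\rho}w=0$. Moreover,

$$w_y=(2-\kappa)\operatorname{Re}\big(e^{-i\vartheta/2}\zeta^{1-\kappa}\big),\qquad w_{xy}=(2-\kappa)(1-\kappa)\operatorname{Re}\zeta^{-\kappa}\le0.$$

On $\{y=0\}$, both complex numbers have argument $-\pi/2$, so $w_y=w_{xy}=0$. By symmetry, $w_x=w_{xy}=0$ on $\{x=0\}$. Hence the extension $w(|x|,|y|)$, again called $w$, is $C^2$ away from the origin. It is homogeneous of degree $2-\kappa\in(0,1)$, and for $|\rho|\le\bar\rho$,

$$\mathcal L_\rho w=(\rho-\bar\rho\,\mathrm{sgn}(xy))w_{xy}=\bar\rho|w_{xy}|+\rho w_{xy}\ge0.$$

Let $2a=\min_{|z|=1}w(z)$. Choose a smooth convex $\Theta$ with $\Theta=0$ on $[0,a]$, $\Theta''>0$ on $(a,2a)$, and $\Theta'=1$ on $[2a,\infty)$. Set $f_r(z)=r^{2-\kappa}\Theta(w(z/r))$.

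Homogeneity gives (a), the last display gives (c), and Euler's identity $z\cdot\nabla w=(2-\kappa)w$ gives (d). That identity also shows $\nabla w\ne0$. Since

$$\mathcal L_\rho f_1\ge\tfrac12(1-\bar\rho)\Theta''(w)|\nabla w|^2,$$

part (b) holds for any closed disc $D\subset\{a<w<2a\}$. ∎

*Proof of Theorem 1.*

(1) *Construction.* Set

$$\ell=\sqrt\Delta,\qquad\lambda=\frac{\ell}{48(A+2)\log(1/\Delta)}.$$

Choose $\lambda'\in(\lambda,2\lambda)$ so that $q=\mathbf 1_{[0,\lambda)}-\mathbf 1_{[\lambda,\lambda')}$ satisfies

$$\int_0^{\lambda'}e^{2u}q(u)\,du=0.\tag{A.1}$$

Let $B^Y,B^\perp,W^X,W^Y$ be independent Brownian motions. We use (4.1) with $dB^X_t=\rho_t\,dB^Y_t+(1-\rho_t^2)^{1/2}dB^\perp_t$. Under $\mathbb P_\theta$, $\theta\in\{0,1\}$, the system alternates between idle periods and episodes.

While it is idle,

$$\rho_t=\bar\rho\,\varsigma(L^X_t)\,\varsigma(L^Y_t),\qquad\varsigma(x)=\max\{-1,\min\{1,x/\Delta\}\}.$$

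An independent Poisson clock rings at rate $1/\ell$. If it rings while the system is idle and $|L_t|\le\sqrt\ell$, an episode of length $3\ell$ begins.

At age $s$ of an episode, the correlation is $\eta\bar\rho\,q(s-\ell)$. The sign $\eta\in\{-1,1\}$ is drawn at age $\ell$, with conditional mean $\theta\cos(L^X/\sqrt\lambda)$ evaluated at that moment.

The coefficients are Lipschitz between switching times, so the system is well defined. We have $|\rho_t|\le\bar\rho$, and $B^X$ is a Brownian motion by Lévy's characterization. The state consists of $L_t$ and, during an episode, its age and its sign once drawn. It is a time-homogeneous Markov process, whose semigroup we denote by $P_t$.

(2) *Stationarity and mixing.* We use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose a kernel $P$ satisfies $P\mathcal V\le\gamma\mathcal V+b$ for some $\mathcal V\ge0$ and $\gamma<1$. Suppose also that $P(x,\cdot)\ge c\nu$ on $\{\mathcal V\le R\}$, for a probability measure $\nu$ and some $R>2b/(1-\gamma)$. Then $P$ has a unique invariant law $\pi$, and

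$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\le Ke^{-n/K}(1+\mathcal V(x)),$$

where $K$ depends only on $\gamma,b,c,R$.

We take $P=P_2$ and $\mathcal V=|L|^2$. Each coordinate is an Ornstein–Uhlenbeck process, so $P_2\mathcal V\le e^{-4}\mathcal V+1$, and $R=4$ is admissible.

For the minorization, start from any state with $L_0=z$ and $|z|\le2$. Put

$$z_*=(3,3),\qquad \widetilde L_t=L_t-(1-t)z-tz_*,\qquad u_t=(\tfrac14-|\widetilde L_t|^2)_+.$$

The drift of $\widetilde L$ is bounded when $u_t>0$. By Itô's formula, the drift of $u_t^3$ is at least

$$12(1-\bar\rho)u_t|\widetilde L_t|^2-Ku_t^2\ \ge\ 3(1-\bar\rho)u_t-K'u_t^2\ \ge\ -K''u_t^3.$$

Hence $|L_1-z_*|<1/2$ with probability at least $e^{-K''}$. On this event, an episode can be running at time 1 only if $L$ has moved by more than 1 during $[1-3\ell,1]$. That has probability $O(\ell)$.

From an idle state in this disc, $L$ has constant correlation $\bar\rho$ until it leaves the unit disc around $z_*$. The killed transition density of this fixed elliptic diffusion, at time 1, is bounded below between points of the smaller disc. This proves the minorization with a constant depending only on $\bar\rho$.

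The invariant law of $P_2$ is invariant for every $P_t$, by uniqueness. We let $\mathbb P_\theta$ be the stationary version, extended to $t\in\mathbb R$. Integrating the total variation bound against $\pi$ gives the required mixing rate. Thus $\mathbb P_\theta\in\mathcal P_{\rm OU}(\bar\rho)$, and $L^Z_t\sim N(0,1/2)$.

(3) *A common skeleton.* Consider an episode in which $L=y$ at age $\ell$. Given $y$ and $\eta$, the position at age $\ell+s$ is Gaussian. Its mean is $e^{-s}y$, its variances are $e^{-2s}\tau_s^2$, and its correlation is $\eta r_s$, where

$$\tau_s^2=\int_0^se^{2u}du,\qquad r_s=\frac{\bar\rho}{\tau_s^2}\int_0^se^{2u}q(u)\,du\in[0,\bar\rho].$$

We have $r_s=\bar\rho$ for $s\le\lambda$. By (A.1), $r_s=0$ for $s\ge\lambda'$. The law of the endpoint of an episode, given its starting point, therefore does not depend on $\theta$.

Call the episode times, together with the path of $L$ outside the interiors of episodes, the *skeleton*. If the system starts idle at the origin, the skeleton has the same law for both values of $\theta$. Sending the starting time to $-\infty$ and using step (2) gives the same conclusion in stationarity. By the strong Markov property, the episodes are independent given the skeleton, each being conditioned only on its two endpoints.

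In particular, under both models episodes start from $dz$ at the rate

$$\Lambda(dz)=\ell^{-1}\mathbf 1\{|z|\le\sqrt\ell\}\,\mathbb P_\theta(\text{idle at time }0,\ L_0\in dz).$$

Let $\bar\Lambda\le1/\ell$ be the total rate. An episode is running at time 0 with probability $3\ell\bar\Lambda$.

(4) *Episodes are frequent.* Take $f=f_{\sqrt\ell}$ from Lemma 1. Stationarity and Itô's formula give

$$\mathbb E_\theta[L_0\cdot\nabla f(L_0)]=\mathbb E_\theta[\mathcal L_{\rho_0}f(L_0)].$$

By Lemma 1(d), the left side is at least $c$. By Lemma 1(c), the integrand on the right vanishes unless an episode is running, or the system is idle with $|L_0|\le\sqrt\ell$, or $|L^X_0|\wedge|L^Y_0|\le\Delta$. Lemma 1(a) then gives $c\le K\ell^{-\kappa/2}(4\ell\bar\Lambda+\Delta)$. Since $\Delta=o(\ell^{\kappa/2})$,

$$\ell\bar\Lambda\ge c\,\ell^{\kappa/2}=c\,\Delta^{\kappa/4}.\tag{A.2}$$

(5) *Separation.* We have $C^{(\theta)}(\frac12,\frac12)=\mathbb P_\theta(L_0\le0)$. By step (3), only ages in $(\ell,\ell+\lambda')$ contribute to the difference between the models.

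Let $p_z$ be the density of $L$ at age $\ell$ in an episode started from $z$. Let $\Phi_r$ be the standard bivariate normal distribution function with correlation $r$. The difference equals $\int\Lambda(dz)\int_0^{\lambda'}I(z,s)\,ds$, where

$$I(z,s)=\frac12\int p_z(y)\cos\Big(\frac{y^X}{\sqrt\lambda}\Big)\big[\Phi_{r_s}(-y/\tau_s)-\Phi_{-r_s}(-y/\tau_s)\big]dy.$$

The derivative $\partial_r\Phi_r$ is the density of $\Phi_r$ (Plackett, 1954). With $G_r\sim\Phi_r$, it follows that

$$I(z,s)=\frac{\tau_s^2}2\int_{-r_s}^{r_s}\mathbb E\Big[p_z(\tau_sG_r)\cos\Big(\frac{\tau_sG^X_r}{\sqrt\lambda}\Big)\Big]dr.$$

The density $p_z$ is Gaussian with mean $e^{-\ell}z$ and independent coordinates of variance $(1-e^{-2\ell})/2$. For $|z|\le\sqrt\ell$, we thus have $p_z(0)\ge c/\ell$ and $|\nabla p_z|\le K\ell^{-3/2}$. Also $s\le\tau_s^2\le3\lambda$. The expectation is therefore at least

$$p_z(0)e^{-3/2}-K\lambda^{1/2}\ell^{-3/2}\ge c/\ell,$$

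because $\lambda/\ell\to0$. So $I\ge0$, and $I(z,s)\ge cs/\ell$ for $s\le\lambda$. By (A.2), the difference is at least $c\,\ell\bar\Lambda(\lambda/\ell)^2\ge ca_\Delta$.

(6) *One episode reveals almost nothing.* Consider an episode started from a given point at a given time, and measure time by its age. The sampling grid cuts it into intervals $I_1,\dots,I_N$, where $N\le3\ell/\Delta+2\le4/\ell$. We claim that the joint law of the endpoint and the price increments over these intervals changes with $\theta$ by at most $\Delta^{A+2}$ in total variation.

Work under $\theta=0$, so that $\eta$ is independent of the Brownian motions. The likelihood ratio for the complete episode is $1+\eta\cos(L^X_\ell/\sqrt\lambda)$. Put

$$m(s)=e^{-s}\big(\mathbf 1_{[0,\ell)}(s)-\mathbf 1_{[2\ell,3\ell]}(s)\big),\qquad\Xi=\ell\,\frac{\int m\,dB^\perp}{\int m^2\,ds}.$$

Then $\Xi$ is centered normal with variance $\sigma^2\ge\ell/2$. It is independent of the $\sigma$-field $\mathcal G$ generated by $\eta$, $B^Y$, $W^Y$, and the process $B^\perp_s-\ell^{-1}\Xi\int_0^sm(u)\,du$. The correlation is zero wherever $m\ne0$. Therefore

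$$L^X_s=L^\circ_s+\Xi\,n(s),\qquad n(s)=\ell^{-1}e^{-s}\min\{s,\ell,3\ell-s\}\in[0,1],$$

where $L^\circ$ is $\mathcal G$-measurable. Since $n(3\ell)=0$, the endpoint is $\mathcal G$-measurable. So are the increments of $Y$.

Given $\mathcal G$ and $\Xi=a$, the increments of $X$ have density

$$p(x\mid a)=\prod_{j=1}^N(2\pi v_j(a))^{-1/2}e^{-x_j^2/(2v_j(a))},\qquad v_j(a)=\int_{I_j}e^{L^\circ_s+a\,n(s)}ds.$$

Let $\omega=e^{-\ell}/\sqrt\lambda$, and let $\varphi_\sigma$ be the density of $\Xi$. Conditioning the likelihood ratio on $\mathcal G$ and the increments bounds the total variation distance by

$$\mathbb E_0\int_{\mathbb R^N}\Big|\int_{\mathbb R}e^{i\omega a}\varphi_\sigma(a)\,p(x\mid a)\,da\Big|\,dx.\tag{A.3}$$

For $0\le b\le1$, we have $|\arg v_j(a+ib)|\le b$ and $\operatorname{Re}v_j(a+ib)\ge\cos(1)e^{-|a|}v_j(0)$. The inner integrand is thus analytic in this strip and has Gaussian decay. We may shift the contour to $\mathbb R+ib$. There,

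$$\int|p(x\mid a+ib)|\,dx=\prod_j\big(\cos\arg v_j(a+ib)\big)^{-1/2}\le(\cos b)^{-N/2}\le e^{2b^2/\ell},$$

and $|\varphi_\sigma(a+ib)|\le\varphi_\sigma(a)e^{b^2/\ell}$. So (A.3) is at most $\exp(-\omega b+3b^2/\ell)$. The choice $b=\omega\ell/6$ is admissible because it tends to zero. It gives the bound

$$e^{-\omega^2\ell/12}\le e^{-\ell/(48\lambda)}=\Delta^{A+2}.$$

(7) *The whole sample.* Enlarge the data to include the skeleton, all price increments within idle periods, and the increments of step (6) for each episode meeting $[0,T]$. The first two components have the same law under both models.

Given these components the episodes are independent, so their total variation distances add to an upper bound. Averaging an episode's distance over its endpoint gives the distance in step (6), because the endpoint has the same law under both models. The expected number of episodes is $\bar\Lambda(T+3\ell)\le(T+1)/\ell$. The total distance is therefore at most $(\Delta^{-A}+1)\Delta^{A+3/2}\le\Delta$. ∎

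We turn to the upper bound. In the next two lemmas, Assumption 2 holds and

$$U_t=U_0+\int_0^t\nu_s\,ds+B_t,$$

where $\nu$ is progressively measurable with coordinates bounded by some $M\in[1,1/\epsilon]$. For $z\in\mathbb R^2$, put $\xi_j=(U_{jh}-z)/\epsilon$. We write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{jh}]$, and $\operatorname{av}$ is the average over $j=0,\dots,m-1$, where $mh\ge1/4$.

**Lemma 2.** *For every integer $p\ge1$, uniformly in $z$,*

$$\|\operatorname{av}\langle\xi^Z_j\rangle^{-2}\|_p\le KM\epsilon,\qquad\|\operatorname{av}\langle\xi^Z_j\rangle^{-1}\|_p\le KM\epsilon\log(1/\epsilon),\qquad\|\operatorname{av}\langle\xi_j\rangle^{-2}\|_p\le KM^2\epsilon^\kappa.$$

*Proof of Lemma 2.* Apply the Itô–Tanaka formula to the even function whose second derivative is $\mathbf 1_{[-r,r]}$. Its slope is at most $r$, so for all $s\ge0$ and $r>0$,

$$\mathbb E\Big[\int_s^{s+2}\mathbf 1\{|U^Z_t-z^Z|\le r\}\,dt\,\Big|\,\mathcal F_s\Big]\le KMr.\tag{A.4}$$

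Since $\kappa-1<1$, summing over dyadic $r$ bounds the conditional mean of $\int_s^{s+2}|U^X_t-z^X|^{1-\kappa}dt$ by $KM$.

Now apply Itô's formula to $f_r(U_t-z)$. By Lemma 1(a), the boundary and drift terms have conditional mean at most $KM^2$ in absolute value. By Lemma 1(b), the expected time in $z+rD$ is at most $KM^2r^\kappa$. As $z$ and $r$ are arbitrary,

$$\mathbb E\Big[\int_s^{s+2}\mathbf 1\{|U_t-z|\le r\}\,dt\,\Big|\,\mathcal F_s\Big]\le KM^2r^\kappa.\tag{A.5}$$

Let $g$ be one of the three functions in the lemma, and let $a$ be its asserted bound. Summing (A.4) or (A.5) over the radii $2^i\epsilon\le1$, and bounding $g$ by its supremum on the remaining region, gives

$$\mathbb E\Big[\int_s^{s+2}g\big((U_t-z)/\epsilon\big)\,dt\,\Big|\,\mathcal F_s\Big]\le Ka.$$

With conditional probability at least $1/2$, $U$ moves by at most $K\epsilon$ during a block. Hence

$$hg(\xi_j)\le K\,\mathbb E_j\int_{jh}^{(j+1)h}g\big((U_t-z)/\epsilon\big)\,dt.$$

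For indices in any time window of length one, we obtain $\mathbb E_i\sum_{j\ge i}hg(\xi_j)\le Ka$. Expand the $p$th power of the sum over the window, order the indices, and condition successively. This bounds its $p$th moment by $p!(Ka)^p$. Minkowski's inequality over the windows finishes the proof. ∎

The next lemma expresses the cancellation along the edges. It places no restriction on the dependence between the two noise coordinates. Define

$$S(z)=\operatorname{av}\,\Phi(-\xi^X_j)\Phi(-\xi^Y_j).$$

**Lemma 3.** *Let $N_j=(N^X_j,N^Y_j)$ be $\mathcal F_{(j+2)h}$-measurable. Suppose each $N^Z_j$ is independent of $\mathcal F_{jh}$ and has the law of $G+N^Z$. Here $G$ is standard normal, and $N^Z$ is centered, independent of $G$, and has moments of all orders. Then, for even $p$,*

$$\big\|\operatorname{av}\mathbf 1\{\xi_j+N_j\le0\}-S(z)\big\|_p\le KM^2\big(\sqrt{\epsilon/m}+\epsilon^\kappa\big).$$

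*The constant depends on $N^Z$ only through bounds on its moments. The analogous bound for one coordinate holds with $\epsilon^2\log(1/\epsilon)$ in place of $\epsilon^\kappa$.*

*Proof of Lemma 3.* For bounded martingale differences $d_j$ with conditional variances $v_j$, the Burkholder–Rosenthal inequality gives $\|\sum d_j\|_p\le K(\|\sum v_j\|_{p/2}^{1/2}+1)$; see Hall and Heyde (1980, Theorem 2.11). If $v_j\le K(\langle\xi^X_j\rangle^{-2}+\langle\xi^Y_j\rangle^{-2})$, Lemma 2 yields

$$\|\operatorname{av}d_j\|_p\le K\sqrt{M\epsilon/m}.\tag{A.6}$$

Put $e^Z_j=\mathbf 1\{\xi^Z_j+N^Z_j\le0\}-\Phi(-\xi^Z_j)$, so that $\mathbb E_j(e^Z_j)^2\le K\langle\xi^Z_j\rangle^{-4}$. The quantity to be averaged is

$$e^X_j\,\Phi(-\xi^Y_j)+e^Y_j\,\Phi(-\xi^X_j)+e^X_je^Y_j.$$

Applying (A.6) to even and odd $j$ separately, we may replace it by its conditional mean. By Cauchy–Schwarz, $|\mathbb E_je^X_je^Y_j|\le K\langle\xi_j\rangle^{-2}$, which Lemma 2 controls. By symmetry, it remains to bound

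$$\operatorname{av}\,g(\xi^X_j)\Phi(-\xi^Y_j),\qquad g(x)=\mathbb P(G+N^X\le-x)-\Phi(-x).$$

We have $g=\varphi*g_0$, where $g_0(x)=\mathbb P(N^X\le-x)-\mathbf 1\{x\le0\}$ decays faster than any power. Also $\int g_0=-\mathbb EN^X=0$. So $g$ is a Schwartz function whose Fourier transform satisfies $\hat g(0)=0$. It follows that

$$\frac{i\omega\,\hat g(\omega)}{e^{-\omega^2/2}-1}$$

is the Fourier transform of a Schwartz function $\phi'$, with seminorms controlled by the moments of $N^X$. The primitive $\phi(x)=\int_{-\infty}^x\phi'$ is bounded. It solves $\varphi*\phi-\phi=g$, since both sides have the same derivative and vanish at $-\infty$.

For $\xi=(x,y)$, set

$$s=y/\langle x\rangle,\qquad\Upsilon(\xi)=\Phi(-s),\qquad\Psi(\xi)=\phi(x)\Upsilon(\xi).$$

Since $\langle\xi\rangle=\langle x\rangle\langle s\rangle$, differentiation and the Gaussian tail give

$$|\Upsilon-\Phi(-y)|\le K\frac{\langle x\rangle^2}{\langle\xi\rangle^{2}},\qquad|\nabla\Upsilon|\le K\frac{\langle x\rangle}{\langle\xi\rangle^{2}},\qquad|\nabla^2\Upsilon|\le\frac K{\langle\xi\rangle^{2}},\qquad|\nabla\Psi|\le\frac K{\langle x\rangle}.\tag{A.7}$$

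Now $\xi_{j+1}=\xi_j+G_j+O(M\epsilon)$, where each coordinate of $G_j=(B_{(j+1)h}-B_{jh})/\epsilon$ is conditionally standard normal. Let $\delta\phi$ and $\delta\Upsilon$ be the increments of $\phi$ and $\Upsilon$ from $\xi_j$ to $\xi_j+G_j$. Then

$$\Psi(\xi_j+G_j)-\Psi(\xi_j)=\Upsilon(\xi_j)\,\delta\phi+\phi(\xi^X_j)\,\delta\Upsilon+\delta\phi\,\delta\Upsilon.$$

The first term has conditional mean

$$g(\xi^X_j)\Upsilon(\xi_j)=g(\xi^X_j)\Phi(-\xi^Y_j)+O(\langle\xi_j\rangle^{-2}).$$

The second has conditional mean $O(\langle\xi_j\rangle^{-2})$, by Taylor's formula and $\mathbb E_jG_j=0$. So does the third, by (A.7) and $|\delta\phi|\le K\langle\xi^X_j\rangle^{-1}\langle G_j\rangle^2$. Accounting for the drift with the last bound in (A.7), we obtain

$$g(\xi^X_j)\Phi(-\xi^Y_j)=\mathbb E_j\big[\Psi(\xi_{j+1})-\Psi(\xi_j)\big]+O\big(\langle\xi_j\rangle^{-2}+M\epsilon\langle\xi^X_j\rangle^{-1}\big).$$

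Lemma 2 controls the remainder. The increments of $\Psi$ are bounded and have conditional second moment at most $K\langle\xi^X_j\rangle^{-2}$. So (A.6) lets us remove $\mathbb E_j$, after which the average telescopes to $O(1/m)$.

For one coordinate, take $\Psi=\phi$. No term $\langle\xi_j\rangle^{-2}$ then occurs. ∎

*Proof of Theorem 2.* Let $M=\Delta^{-\iota'}$ for a small $\iota'>0$. Call an event *typical* if its complement has probability $O(\Delta^a)$ for every $a$, uniformly in the model and in $T\le\Delta^{-A}$. By Markov's inequality, polynomially many variables with uniformly bounded moments of every order are typically all bounded by $M$.

(1) *Reductions.* Typically, no increment of $Z-J^Z$ exceeds the truncation level. The blocks containing a price jump occupy an expected fraction $O(h)$ of $[0,T]$. At a cost $O(h)$ in $\mathbb E\|\widehat H-H_T\|_\infty$, we may thus remove the jumps and the truncation. At the same cost, we keep only the blocks $[(j+1)h,(j+2)h)$ with $0\le j<m=\lfloor T/h\rfloor-1$.

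Suppress the superscript $Z$, and let $\psi(l)=\int_0^ldu/\beta(u)$. Then

$$d\psi(L_t)=\nu^*_t\,dt+dB_t,\qquad\nu^*=\mu/\beta(L)-\beta'(L)/2.$$

Define $U$ by $U_0=\psi(L_0)$ and $\nu=\nu^*\mathbf 1\{|\nu^*|\le M\}$. Since $\mathbb E\int_0^T|\nu^*_t-\nu_t|\,dt\le KTM^{1-p}$ for all $p$, typically $\sup_{t\le T}|U_t-\psi(L_t)|\le h$. We express $\widehat H$ and $H_T$ in the coordinates $\psi(\log V)$, which leaves their uniform distance unchanged.

(2) *Expansion on a block.* Let $t=(j+1)h$, and put

$$\chi_j=\frac1k\sum_i\Big(\frac{(\Delta_iW)^2}{\Delta}-1\Big),\qquad\bar B_j=\frac1h\int_t^{t+h}(B_s-B_t)\,ds,$$

where $i$ runs over the returns in $[t,t+h]$. Assumption 1, Itô's formula, and the Burkholder–Davis–Gundy inequality give, for $s\in[t,t+h]$,

$$\big\|\Delta_iZ-V_{(i-1)\Delta}^{1/2}\Delta_iW\big\|_p\le K\Delta,\qquad\big\|V_s/V_t-1-\beta(L_t)(B_s-B_t)\big\|_p\le Kh.$$

Substitute these into $\widehat V_t/V_t$. The cross term

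$$\frac1k\sum_i(B_{(i-1)\Delta}-B_t)\Big(\frac{(\Delta_iW)^2}{\Delta}-1\Big)$$

is a martingale sum with norm at most $K\sqrt{h/k}\le Kh$. Replacing the Riemann sum of $B_s-B_t$ by $\bar B_j$ costs $K\sqrt\Delta\le Kh$. Hence

$$\big\|\widehat V_t/V_t-1-\chi_j-\beta(L_t)\bar B_j\big\|_p\le Kh.$$

Typically, $|\chi_j|$ and the oscillation of $B$ on $[jh,(j+2)h]$ are at most $M\epsilon$ for all $j$. Taylor's formula then gives, typically and for all $j$,

$$\psi(\log\widehat V_t)=U_{jh}+(B_t-B_{jh})+\bar B_j+\chi_j/\beta(L_t)+O(M^2h).$$

(3) *A fixed threshold.* Given $z$, define in each coordinate

$$\epsilon N_j=(B_t-B_{jh})+\bar B_j+\chi_j/\beta(\psi^{-1}(z)).$$

By Assumption 1(i), these variables satisfy the conditions of Lemma 3, with uniform moment bounds.

If $|U_{jh}-z|\le K'M\epsilon$ in a coordinate, replacing $\beta(L_t)$ by $\beta(\psi^{-1}(z))$ costs $O(M^2h)$. Otherwise, for $K'$ large, both $\psi(\log\widehat V_t)$ and $U_{jh}+\epsilon N_j$ lie strictly on the same side of $z$ as $U_{jh}$. With $z_\pm=z\pm KM^2h(1,1)$, on a typical event that does not depend on $z$,

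$$\mathbf 1\{U_{jh}+\epsilon N_j\le z_-\}\le\mathbf 1\{\psi(\log\widehat V_t)\le z\}\le\mathbf 1\{U_{jh}+\epsilon N_j\le z_+\}.$$

For $u\in[0,1]$, the same inequalities hold for $\mathbf 1\{\psi(L_{t+uh})\le z\}$ with $\epsilon N_j=B_{t+uh}-B_{jh}$. These variables also satisfy the conditions of Lemma 3.

The first bound of Lemma 2 gives $\|\nabla S(z)\|_p\le KM$, and so $\|S(z_\pm)-S(z)\|_p\le KM^3h$. Apply Lemma 3 at $z_\pm$ and integrate over $u$. We obtain

$$\|\widehat H(z)-S(z)\|_p+\|H_T(z)-S(z)\|_p\le KM^3\big(\epsilon^{3/2}T^{-1/2}+\epsilon^\kappa\big).\tag{A.8}$$

(4) *Uniformity.* Typically, both occupation measures are supported in $[-M,M]^2$. Cover this square by a grid of mesh at most $\Delta$ with at most $\Delta^{-3}$ points. The functions $\widehat H$ and $H_T$ are monotone, and $S$ is $1/\epsilon$-Lipschitz. Their suprema of distance from $S$ on the square thus exceed the grid maxima by at most $K\Delta/\epsilon$.

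By (A.8), the expected grid maxima are at most $\Delta^{-3/p}$ times its right side. Choose $\iota'$ and $p$ with $3\iota'+3/p<\iota$. This proves (4.2) with $\widehat H-H_T$ in place of $\widehat C-C_T$. The one-coordinate version of Lemma 3 proves (4.3) in the same way.

(5) *The copula.* Return to the original estimator, and let $d=\|\widehat H-H_T\|_\infty$. This also bounds the errors of both margins. The value $\widehat C(u,v)$ is the $\widehat H$-mass of $\{\widehat F\le u\}\times\{\widehat G\le v\}$. This set is a product of half-lines, with possibly infinite endpoints $x_u$ and $y_v$. By continuity of $H_T$,

$$|\widehat C(u,v)-H_T(x_u,y_v)|\le d.$$

Since $\widehat F(x_u-)\le u\le\widehat F(x_u)$, we have $|F_T(x_u)-u|\le d$. Likewise $|G_T(y_v)-v|\le d$. A copula is 1-Lipschitz in each argument, so $\|\widehat C-C_T\|_\infty\le3d$. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2. Constants may now depend on $T$.

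(1) *The bound $a_\Delta$.* This is needed only for $\bar\rho>1/2$, when $\kappa/4<3/8$. Take the models of Theorem 1 with $A=1$. Given an estimator $\widetilde C$, let $\widetilde H$ be $\widetilde C(\widehat F(1),\widehat G(1))$, clipped to $[0,1]$. By (4.3),

$$\mathbb E_\theta|\widetilde H-H_T(1,1)|\le\mathbb E_\theta\|\widetilde C-C_T\|_\infty+o(a_\Delta).$$

On the other hand, $\mathbb E_\theta H_T(1,1)=C^{(\theta)}(\frac12,\frac12)$, and the two expectations of $\widetilde H$ differ by at most $\Delta$. So the left side is at least $(ca_\Delta-\Delta)/2$ for one value of $\theta$.

(2) *A second path with the same data.* For the bound $\Delta^{3/8}$, take (4.1) with $\rho\equiv0$. Consider the blocks $I_j=[jh,(j+1)h]\subset[0,T]$. Let $\mathcal K$ be generated by $(Y,L^Y)$, the values of $L^X$ at block endpoints, and the path of $L^X$ and the returns after the last block.

Given $\mathcal K$, the pairs formed by the path of $L^X$ and the returns of $X$ on $I_j$ are independent across $j$. On each block, independently draw a second path from its conditional law given $\mathcal K$ and the returns. Joining these gives a process $L'$, equal to $L^X$ after the last block. It has the same joint law with $L^Y$ and the data as $L^X$ does. With primes denoting the resulting objects, every estimator satisfies

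$$2\,\mathbb E\|\widetilde C-C_T\|_\infty\ge\mathbb E\|C_T-C'_T\|_\infty.$$

Put

$$d^\pm_j=\int_{I_j}\big(\mathbf 1\{L^X_t\le0\}-\mathbf 1\{L'_t\le0\}\big)\mathbf 1\{\pm L^Y_t>0\}\,dt,\qquad d_j=d^+_j+d^-_j,\qquad D^\pm=\frac1T\sum_jd^\pm_j.$$

Given $\mathcal K$, the vectors $(d^+_j,d^-_j)$ are independent and symmetric, and $|d^+_j|+|d^-_j|\le h$.

Let $u=F_T(1)$, $u'=F'_T(1)$, and $v=G_T(1)$. Then $D^-=C_T(u,v)-C'_T(u',v)$ and $D^+=u-u'-D^-$. If $u\le u'$, monotonicity gives $D^-\le(C_T-C'_T)(u',v)$. If $u>u'$, the Lipschitz property gives the same bound for $-D^+$. Thus

$$\|C_T-C'_T\|_\infty\ge\min\{D^-,-D^+\}.\tag{A.9}$$

(3) *Uncertain blocks.* Call $I_j$ *good* if $|L^X|\le\epsilon$ at both endpoints. We claim that $\mathbb E[d_j^2\mid\mathcal K]\ge ch^2$ on a good block.

Let $O_j$ be the time that $L^X$ spends below zero in $I_j$. Consider the two events on which $|L^X|\le2\epsilon$ throughout the block and, respectively, $O_j\le h/3$ or $O_j\ge2h/3$. Both have conditional probability at least $c$. Indeed, after rescaling, the path converges to a Brownian bridge, uniformly over endpoints in $[-1,1]$.

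For any two paths bounded by $2\epsilon$, the laws of the $k$ returns have Kullback–Leibler divergence at most $Kk\epsilon^2\le K$. By convexity, so do the laws given the two events. Now use $\int\min(dP,dQ)\ge\frac12e^{-{\rm KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). It shows that any function of $\mathcal K$ and the returns misses $O_j$ by at least $h/6$ with conditional probability at least $c$. The claim follows, because $\mathbb E[d_j^2\mid\mathcal K]$ is twice the mean squared error of the posterior mean.

Let $n_1$ and $n_2$ count the good blocks in $[0,T/3]$ and $[2T/3,T]$. The Gaussian transition density gives $\mathbb E[n_1n_2]\ge c\epsilon^{-2}$. It also gives

$$\mathbb P\big(|L^X_{jh}|\le\epsilon\mid\mathcal F_{ih}\big)\le K(1+j-i)^{-1/2},\qquad i\le j\le T/h.$$

Successive conditioning yields $\|n_1\|_4+\|n_2\|_4\le K/\epsilon$. The Paley–Zygmund inequality for $n_1n_2$, combined with Markov's inequality for each factor, shows that

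$$\mathbb P(n_1\wedge n_2\ge c/\epsilon)\ge c.\tag{A.10}$$

(4) *Conclusion.* Fix $\delta\in(0,T/6)$. Let $S_1$ and $S_2$ be the sums of $d_j$ over the blocks contained in $[0,T/2-\delta]$ and in $[T/2+\delta,T]$. Given $\mathcal K$, they are independent and symmetric.

On the event in (A.10), each has conditional variance $\sigma^2\ge c\epsilon^3$. Its conditional fourth moment is at most $3\sigma^4+h^2\sigma^2\le4\sigma^4$. By the Paley–Zygmund inequality, for some $c_1>0$ independent of $\delta$,

$$\mathbb P\big(S_1\ge2c_1\epsilon^{3/2},\ S_2\le-2c_1\epsilon^{3/2}\big)\ge2c_1.$$

This event is independent of $L^Y$.

Let $R^\pm$ be the sum of $d^\pm_j$ over the remaining blocks. A term vanishes unless $L^X$ or $L'$ hits zero in its block, which has probability at most $K\epsilon$. The terms are conditionally centered and independent, so

$$\mathbb E[(R^\pm)^2\mid L^Y]\le K(\delta+h)\epsilon^3.$$

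Fix $\delta$ so small that $|R^+|+|R^-|\le c_1\epsilon^{3/2}$ with conditional probability at least $1-c_1$.

With a positive probability that does not depend on $\Delta$, $L^Y$ is negative on $[0,T/2-\delta]$ and positive on $[T/2+\delta,T]$. On that event, $TD^-=S_1+R^-$ and $TD^+=S_2+R^+$. So (A.9) gives $\mathbb E\|C_T-C'_T\|_\infty\ge c\epsilon^{3/2}\ge c\Delta^{3/8}$.

For the margins, apply the same Paley–Zygmund argument to $F_T(1)-F'_T(1)=T^{-1}\sum_jd_j$, and exchange the roles of $X$ and $Y$ for $G_T$. ∎

*Proof of Corollary 1.* Part (a) follows from (4.2), applied with a sufficiently small exponent in place of $\iota$.

For (b), consider the events $\{\sqrt T|\widetilde C(\frac12,\frac12)-C^{(\theta)}(\frac12,\frac12)|\le R\}$ for $\theta=0,1$. By Theorem 1, they are eventually disjoint. Their probabilities under $\mathbb P_0$ and $\mathbb P_1$, respectively, therefore sum to at most $1+\Delta$. ∎

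*Proof of Corollary 2.* Under $\mathbb P_0$, the band contains $C^{(0)}(\frac12,\frac12)$ with probability at least $1-s$. By Theorem 1, it contains $C^{(1)}(\frac12,\frac12)$ with probability at least $1-s-\Delta$. It thus contains both with probability at least $1-2s-\Delta$. The statement on tests is immediate from the total variation bound. ∎
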